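# A short convergence proof for the rescaling algorithm on discretized semi-infinite linear programs

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Ferris and Philpott for their rescaling algorithm on a discretized semi-infinite linear program. Assume that the discretized problem has an optimal solution and that the algorithm does not terminate. A comparison of search directions with the same sign pattern then shows that the iterates converge. Under the rank condition of Ferris and Philpott, optimality of the limit and convergence of the dual estimates follow by passing to the limit in the equations defining the method. The hypotheses are those of the original theorem, and the conclusion is strengthened from optimality of any limit points to convergence of the whole sequence.

*Key words:* Semi-infinite linear programming, discretizations, affine scaling, sign patterns.

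## 1. Introduction

The rescaling, or affine scaling, algorithm of Dikin [3], rediscovered by Barnes [2] and Vanderbei et al. [11] among others, moves through the interior of a polyhedron along directions of steepest descent in a metric that depends on the current point. Ferris and Philpott [4] extended it to semi-infinite linear programs. Their main theorem [4, Theorem 1] concerns a finite discretization with arbitrary positive weights, such as those of Simpson's Rule. For a solvable problem and a non-terminating run satisfying a rank condition, it states that all limit points of the iterates are optimal and that the dual estimates converge to a dual optimum.

The proof in [4] follows Kortanek and Shi [5], and does not show that the iterates converge, or even that they are bounded. It uses norm estimates to show that the projected gradient tends to zero, a second lemma to control signs, a normalization and compactness argument for the dual estimates, and a subsequence argument for complementary slackness.

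In this paper we first prove, by a single inequality, that the iterates converge. The rank condition then says that one matrix is invertible, and the rest of the proof is a passage to the limit. No result from the literature is used, not even the strong duality theorem.

Several of the ingredients are known. For the standard algorithm, Tseng and Luo [9] obtained convergence of the iterates by bounding each step by a multiple of the decrease in cost. See also Monteiro et al. [6], Saigal [7], and the account of Barbara [1, Theorem 3.2 and Proposition 3.2]. Continuity of the dual estimate at a nondegenerate point is used in [11], and Dikin's own proof under primal nondegeneracy is presented by Vanderbei and Lagarias [10]. Our argument that the limiting multipliers are nonnegative is a direct form of the one in [4, Lemma 2].

Our contribution is the short derivation of the step bound, in which each direction is tested against the equation of the *first* iteration having the same sign pattern, and the resulting proof of the theorem of [4]. Agreement of signs was used by Stewart [8] for the related purpose of bounding scaled projections. We do not know of an earlier appearance of the present derivation, although it is elementary enough that it may have been noticed before.

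## 2. The discretized problem

### 2.1. Problem formulation

Let $B$ be the $(N+1)\times n$ matrix whose rows, indexed by $h=0,1,\ldots,N$, are the constraint vectors at the points of the discretization. Let $b\in\mathbb{R}^{N+1}$ contain the corresponding right-hand sides, and let $c\in\mathbb{R}^n$. The problem and its dual are

$$
\begin{array}{llll}
\text{DLP} & \text{minimize } c^{\mathrm T}x & \text{subject to} & Bx-z=b,\quad z\ge 0,\\[2pt]
\text{DLP}^* & \text{maximize } b^{\mathrm T}y & \text{subject to} & B^{\mathrm T}y=c,\quad y\ge 0.
\end{array}
$$

Feasible points satisfy $c^{\mathrm T}x-b^{\mathrm T}y=y^{\mathrm T}z\ge0$. Hence feasible points with $y^{\mathrm T}z=0$ are optimal.

### 2.2. A description of the algorithm

Fix a step multiplier $\alpha\in(0,1)$ and a positive definite diagonal matrix $G$. The following is the algorithm of [4, Section 3], where our $d^k$ and $p^k$ are written $c_p^{(k)}$ and $z_p^{(k)}$.

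*Step 0.* Take $x^0$ with $z^0=Bx^0-b>0$, and put $k=0$.

*Step 1.* Put $D_k=\operatorname{diag}(z^k)$ and $E_k=G^{-1}D_k^2$.

*Step 2.* Solve for $d^k$ the positive definite system

$$
(I+B^{\mathrm T}E_k^{-1}B)\,d^k=-c, \tag{1}
$$

and put $p^k=D_k^{-1}Bd^k$.

*Step 3.* If $p^k\ge0$ (in particular, if $d^k=0$), terminate. Otherwise define $\gamma_k>0$ by $1/\gamma_k=-\min_h p_h^k$.

*Step 4.* Put $x^{k+1}=x^k+\alpha\gamma_kd^k$ and $z^{k+1}=z^k+\alpha\gamma_kBd^k$.

*Step 5.* Increase $k$ by one and go to Step 1.

Since $z^{k+1}\ge(1-\alpha)z^k$, every iterate satisfies $z^k=Bx^k-b>0$. The dual estimate at iteration $k$ is

$$
y^k=(E_k+BB^{\mathrm T})^{-1}Bc. \tag{2}
$$

It is related to the search direction by

$$
d^k=B^{\mathrm T}y^k-c,\qquad Bd^k=-E_ky^k. \tag{3}
$$

To see this, put $u=B^{\mathrm T}y^k-c$. Then (2) says that $Bu=-E_ky^k$. Hence $u+B^{\mathrm T}E_k^{-1}Bu=u-B^{\mathrm T}y^k=-c$, and $u=d^k$ by (1).

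## 3. Convergence of the algorithm

We begin with the primal sequence, for which no rank condition is needed. The *sign pattern* of a vector records whether each of its components is positive, negative or zero.

**Lemma 1.** *If DLP has an optimal solution, then $x^k$ converges in every non-terminating run of the algorithm.*

**Proof.** For each $k$, let $j=j(k)$ be the first index for which $(d^j,Bd^j)$ has the same sign pattern as $(d^k,Bd^k)$. There are finitely many sign patterns, so $j(k)$ takes finitely many values. Hence there is $\delta>0$, independent of $k$, such that all nonzero components of $d^{j(k)}$ have absolute value at least $\delta$.

Take the inner product of $d^k$ with equation (1) *at iteration $j$*. Since the signs agree and $E_j^{-1}$ is diagonal with positive diagonal entries,

$$
-c^{\mathrm T}d^k=\underbrace{(d^j)^{\mathrm T}d^k}_{\ge\,\delta\|d^k\|_1}+\underbrace{(Bd^j)^{\mathrm T}E_j^{-1}(Bd^k)}_{\ge\,0}\ \ge\ \delta\|d^k\|_1 .
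$$

Multiplication by $\alpha\gamma_k$ gives

$$
\delta\|x^{k+1}-x^k\|_1\le c^{\mathrm T}x^k-c^{\mathrm T}x^{k+1}. \tag{4}
$$

The right-hand sides telescope and $c^{\mathrm T}x^k$ is bounded below. Thus $\sum_k\|x^{k+1}-x^k\|_1<\infty$, and $x^k$ converges. □

We can now prove the theorem of Ferris and Philpott, with convergence of the primal sequence added to its conclusion.

**Theorem 1.** *Let DLP have an optimal solution, and consider a non-terminating run of the algorithm. Put $H=\{h:\liminf_k z_h^k>0\}$, and let $M$ consist of the columns of the identity matrix of order $N+1$ that are indexed by $H$. If $(B\ \ {-M})$ has rank $N+1$, then $(x^k,z^k)$ converges to an optimal solution of DLP and $y^k$ converges to an optimal solution of $\text{DLP}^*$.*

**Proof.** By Lemma 1, $(x^k,z^k)$ tends to a feasible point $(\bar x,\bar z)$. Thus $H=\{h:\bar z_h>0\}$ and $E_k\to\bar E=G^{-1}\operatorname{diag}(\bar z)^2$.

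The matrix $\bar E+BB^{\mathrm T}$ is invertible. Indeed, $v^{\mathrm T}(\bar E+BB^{\mathrm T})v=0$ forces $M^{\mathrm T}v=0$ and $B^{\mathrm T}v=0$, so $v=0$ by the rank condition. By (2) and the continuity of matrix inversion, $y^k$ tends to a limit $\bar y$.

By (3), $p^k=-G^{-1}D_ky^k$ also converges, so $1/\gamma_k$ is bounded. Therefore $d^k=(x^{k+1}-x^k)/(\alpha\gamma_k)\to0$, and in the limit (3) becomes

$$
B^{\mathrm T}\bar y=c,\qquad \bar E\bar y=0.
$$

If $\bar z_h>0$, the second equation gives $\bar y_h=0$. If $\bar z_h=0$, the positive sequence $z_h^k$ tends to zero and so decreases at infinitely many steps. Since $z^{k+1}-z^k=-\alpha\gamma_kE_ky^k$, we have $y_h^k>0$ at each such step, whence $\bar y_h\ge0$. Thus $\bar y$ is feasible for $\text{DLP}^*$ and $\bar y^{\mathrm T}\bar z=0$, so both limits are optimal. □

We close with some remarks on the scope of the argument. Lemma 1 uses only that the step lengths are positive, that the matrices $E_k$ are diagonal and positive definite, and that the cost is bounded below along the run. The step rule enters Theorem 1 only to keep $z^k$ positive and $\alpha\gamma_k$ away from zero. Both proofs therefore hold unchanged for varying multipliers $\alpha_k\in(0,1)$ with $\inf_k\alpha_k>0$.

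Summing (4) from $k$ onwards also gives

$$
\|x^k-\bar x\|_1\le\delta^{-1}\,(c^{\mathrm T}x^k-c^{\mathrm T}\bar x).
$$

The constant $\delta$ constructed above depends on the run and on the discretization. As in [4], the theorem concerns a fixed discretization, and we make no claim about the undiscretized problem or about optimality of the limit when the rank condition fails.

## References

[1] A. Barbara, "An affine scaling method using a class of differential barrier functions," arXiv:1705.07667 (2017).

[2] E.R. Barnes, "A variation on Karmarkar's algorithm for solving linear programming problems," *Mathematical Programming* 36 (1986) 174-182.

[3] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674-675.

[4] M.C. Ferris and A.B. Philpott, "An interior point algorithm for semi-infinite linear programming," *Mathematical Programming* 43 (1989) 257-276.

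[5] K.O. Kortanek and M. Shi, "Convergence results and numerical experiments on a linear programming hybrid algorithm," *European Journal of Operational Research* 32 (1987) 47-61.

[6] R.D.C. Monteiro, T. Tsuchiya and Y. Wang, "A simplified global convergence proof of the affine scaling algorithm," *Annals of Operations Research* 47 (1993) 443-482.

[7] R. Saigal, "A simple proof of a primal affine scaling method," *Annals of Operations Research* 62 (1996) 303-324.

[8] G.W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications* 112 (1989) 189-193.

[9] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* 56 (1992) 301-319.

[10] R.J. Vanderbei and J.C. Lagarias, "I.I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990) 109-119.

[11] R.J. Vanderbei, M.S. Meketon and B.A. Freedman, "A modification of Karmarkar's linear programming algorithm," *Algorithmica* 1 (1986) 395-407.
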